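\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\newcommand{\bard}{\bar{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Fundamental Limits on Interactive Data Acquisition: Trade-offs between Sample Complexity, Query Difficulty, and Number of Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study partial recovery in query-based data acquisition, where $k$ i.i.d.\ variables are to be estimated within average distortion $D$ from the answers to $n$ yes/no queries. A query may be any Boolean function of a subset of the variables, and the average size of these subsets is the query difficulty ($\bard$). With unlimited difficulty, $n/k$ can approach the rate-distortion function $R(D)$. We determine how fast this limit is approached when the queries are posed in $r$ rounds. For every finite-alphabet source, every finite distortion measure and every nontrivial $D$, the optimal redundancy $n/k-R(D)$ equals $\bard^{-(2-2^{1-r})}$ up to powers of $\log\bard$, uniformly in $r$. Interaction thus lowers the redundancy of block quantization from about $1/\bard$ to about $1/\bard^{2}$, no design does better, and about $\log\log\bard$ rounds are necessary and sufficient for the full gain. Each round of our design is a Fountain code. We also show that an optimal design needs a degree distribution whose tail decays like $d^{-1/2}$, in place of the $d^{-1}$ tail of the Soliton distribution.
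\end{abstract}

\section{Introduction}

In crowdsourcing and related forms of data acquisition, a designer learns about $k$ unknown variables by putting questions to workers who can inspect them. The cost depends on the number $n$ of answers, called the \emph{sample complexity}. It also depends on the average number $\bard$ of variables involved in one question, called the \emph{query difficulty}. Chung, Lee and Hero~\cite{CLH} studied these two quantities for parity queries generated by a Fountain code~\cite{Luby}, a design that tolerates skipped queries. They showed that exact recovery of $k$ uniform bits takes order $\max\{k,(k\log k)/\bard\}$ answers, and they asked for the corresponding trade-off in partial recovery. That question is our subject.

Suppose that $k$ images carry independent uniform binary labels and that we accept a fraction $D<1/2$ of wrong labels. Two extreme cases are easy to describe. With $\bard=1$, we can ask for $(1-2D)k$ labels and guess the others. Parity queries of any size do no better, since $n$ linear equations fix at most $n$ bits and leave each of the other bits uniform (see~\cite{Massey,MP}). With arbitrary queries of unlimited difficulty, the required number is $kR(D)$, where $R(D)=1-h(D)$ is the rate-distortion function. At $D=0.11$ the two cases need $0.78k$ and about $0.5k$ answers. Partial recovery therefore calls for nonlinear queries, and we want to know how fast the \emph{redundancy} $n/k-R(D)$ can vanish as $\bard$ grows.

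Partial and almost exact recovery from parity queries were analyzed in~\cite{Sanghavi,CLKH}. The work closest to ours is that of Mazumdar and Pal~\cite{MP}. They viewed non-adaptive queries of bounded size as locally encodable source codes, a notion that appears in~\cite{MM}, proved converse bounds for approximate recovery, and showed that AND queries can outperform parities. For large $\bard$ the benchmark is to quantize disjoint blocks of $\bard$ variables, which gives redundancy of order $(\log\bard)/\bard$~\cite{ZYW}. Mazumdar, Chandar and Wornell~\cite{MCW} use the same benchmark for update-efficient lossy compression. We know of no earlier design that decays faster than this, and of no earlier converse for the difficulty of adaptive queries in this problem.

We allow the queries to be posed in $r$ rounds, each of which may depend on the earlier answers. As in~\cite{CLH}, the query sizes may follow any distribution and only their mean is constrained. Our main result is that the sample complexity satisfies
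\begin{equation}\label{eq:main}
\frac nk=R(D)+\tilde\Theta\left(\bard^{-(2-2^{1-r})}\right)
\end{equation}
as $k\to\infty$, for every memoryless source on a finite alphabet and every nontrivial distortion level. One round gives the exponent $1$ of block quantization. Two rounds give $3/2$, three give $7/4$, and unlimited interaction gives $2$. The converse covers all Boolean queries and all decoders. Both interaction and unequal query sizes are needed for the gain: if all queries have size at most $d$, the redundancy is at least of order $1/d$ for any number of rounds.

The converse uses Shearer's inequality~\cite{MT}, an erasure calculation familiar from EXIT functions~\cite{AKB}, and the idea behind the satisfiability coding lemma~\cite{PPZ}. The construction uses random binning in the manner of~\cite{YAG}, the strong functional representation lemma~\cite{LE}, and sparse parity checks~\cite{Gal62}. The new ingredients are a robustness property of all small queries in a nearly optimal design (Lemma~\ref{lem:predict}), a round-elimination argument based on it, and a nearly optimal quantizer whose output can be computed locally from short hints (Lemma~\ref{lem:quant}). The sequence $2-2^{1-r}$ also arises, from a similar recursion, in batched bandit problems~\cite{PRCS}.

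Section~\ref{sec:model} sets up the model and Section~\ref{sec:main} states the results. Sections~\ref{sec:conv} and~\ref{sec:ach} prove the converse and the achievability, with the proofs of the lemmas given in the Appendices. Section~\ref{sec:con} lists the questions that remain open.

\subsection{Notations}
Logarithms and information measures are to base 2, $\ln$ is the natural logarithm, $h$ is the binary entropy function, and $\KL$ is relative entropy. We write $[k]=\{1,\dots,k\}$, $X_S=(X_i)_{i\in S}$ and $X_{-i}=X_{[k]\setminus\{i\}}$. For a law $\mu$ on a product space, $\mu_S$ is its marginal on $S$. The letters $c$ and $C$ denote positive constants that may change from line to line and depend only on the source, the distortion measure and $D$. In particular, they do not depend on $r$. The notation $\tilde\Theta$ hides powers of $\log\bard$.

\section{Model and Problem Statement}\label{sec:model}

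The input symbols $X=(X_1,\dots,X_k)$ are i.i.d.\ with a law $P$ of full support on a finite set $\cX$. Let $\cU$ be a finite set and let $\rho:\cX\times\cU\to[0,\infty)$ be a distortion measure. We fix $D$ with
\[
\E\min_u\rho(X_1,u)<D<\min_u\E\rho(X_1,u),
\]
and write $R=R(D)=\min\{I(X_1;U):\E\rho(X_1,U)\le D\}$, which is positive. Uniform bits with Hamming distortion and $0<D<1/2$ give the example above.

A design consists of $n$ queries and a decoder. It may use a random variable $\omega$ that is independent of $X$. Query $j$ is a set $S_j\subseteq[k]$ together with a function $f_j:\cX^{S_j}\to\{0,1\}$. Its \emph{degree} is $|S_j|$ and its answer is $Y_j=f_j(X_{S_j})$. In an \emph{$r$-round design} the queries are split into $r$ consecutive batches. The size of each batch and the queries in it are determined by $\omega$ and the answers to the earlier batches. We write $r=\infty$ when the number of rounds is unrestricted. The decoder computes $\hat X\in\cU^k$ from $\omega$ and $Y=(Y_1,\dots,Y_n)$.

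The degree distribution of the design is $\Omega_d=\frac1n\sum_j\Pr(|S_j|=d)$. For a number $\bard\ge1$, the design has query difficulty at most $\bard$ if $\sum_d d\,\Omega_d\le\bard$. It is \emph{$\eps$-efficient} if
\begin{equation}\label{eq:eff}
\frac1k\sum_{i=1}^k\E\rho(X_i,\hat X_i)\le D\qquad\text{and}\qquad n\le k(R+\eps).
\end{equation}
The sample complexity $n_r(k,\bard)$ is the least $n$ for which an $r$-round design of difficulty at most $\bard$ meets the first condition in~\eqref{eq:eff}.

We call a round a \emph{Fountain round} if its queries are drawn i.i.d.\ from a distribution fixed at the start of the round. Such a round can issue queries until the required number of answers has arrived. If workers skip queries independently of the queries and of $X$, the answered queries are still i.i.d.\ from the same distribution, whatever the skipping probabilities are. Our lower bounds also apply to the answered queries in this situation, because the pattern of skips can be included in $\omega$.

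Throughout, $0<\eps\le\eps_0$ for a sufficiently small constant $\eps_0=\eps_0(P,\rho,D)\le1/4$, and
\[
\Lambda=\log\frac1\eps,\qquad \beta_r=\frac1{2-2^{1-r}},\qquad \beta_\infty=\frac12 .
\]
Since $\beta_r-1/2\le2^{-r}$, we have
\begin{equation}\label{eq:sat}
\eps^{-1/2}\le\eps^{-\beta_r}\le2\eps^{-1/2}\qquad\text{for }r\ge\log\Lambda.
\end{equation}

\section{Main Results: Trade-offs between Sample Complexity, Query Difficulty, and Number of Rounds}\label{sec:main}

We begin with the classical bound $n\ge kR$, in a form that keeps track of the slack. It says that the posterior law of $X$ in an efficient design is close to a product law.

\begin{prop}\label{prop:post}
{\it There are $q>0$ and laws $Q(\cdot|u)$ on $\cX$, for $u\in\cU$, that depend only on $(P,\rho,D)$, satisfy $Q(x|u)\ge q$, and have the following property. In an $\eps$-efficient design, let $\mu$ be the conditional law of $X$ given $(\omega,Y)$, and let $\pi=\prod_iQ(\cdot|\hat X_i)$. Then
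\begin{equation}\label{eq:post}
kR\le H(Y|\omega)\le n\qquad\text{and}\qquad \E\,\KL(\mu\|\pi)\le\eps k.
\end{equation}}
\end{prop}
\begin{IEEEproof}
Let $-\lambda\le0$ be the slope of a supporting line of the convex function $R(\cdot)$ at $D$. By the dual form of the rate-distortion function~\cite[Thm.~9.4.1]{Gal68}, there is $\alpha:\cX\to(0,\infty)$ such that
\[
\E\log\alpha(X_1)=R+\lambda D,\qquad \sum_xP(x)\alpha(x)2^{-\lambda\rho(x,u)}\le1\quad\text{for all }u.
\]
Let $Q(x|u)$ be proportional to $P(x)\alpha(x)2^{-\lambda\rho(x,u)}$. Then $Q(x|u)/P(x)\ge\alpha(x)2^{-\lambda\rho(x,u)}>0$. The distortion constraint gives $\E\log(\pi(X)/P^k(X))\ge kR$. As $Y$ is a function of $(X,\omega)$,
\[
0\le\E\,\KL(\mu\|\pi)=H(Y|\omega)-\E\log\frac{\pi(X)}{P^k(X)}\le H(Y|\omega)-kR\le n-kR\le\eps k.
\]
\end{IEEEproof}

The next two theorems determine the difficulty needed for $\eps$-efficiency, for every number of rounds.

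\begin{thm}\label{thm:conv}
{\it For every $k$, an $\eps$-efficient design of query difficulty at most $\bard$ satisfies
\begin{equation}\label{eq:convinf}
\bard\ge c\,\frac{\eps^{-1/2}}{\Lambda}.
\end{equation}
If the design has $r<\infty$ rounds, it also satisfies
\begin{equation}\label{eq:convr}
\bard\ge c\,\frac{\eps^{-\beta_r}}{r^3\Lambda}.
\end{equation}
In particular, $\bard\ge c\,\eps^{-\beta_r}\Lambda^{-2}$ for every $r\in\{1,2,\dots,\infty\}$.}
\end{thm}

\begin{thm}\label{thm:ach}
{\it For every $r\in\{1,2,\dots,\infty\}$ and all sufficiently large $k$, there is an $\eps$-efficient design with $\min\{r,\lceil\log\Lambda\rceil\}$ Fountain rounds and query difficulty at most $C\eps^{-\beta_r}\Lambda^4$.}
\end{thm}

Solving for $\eps$, and using $1/2\le\beta_r\le1$, gives the precise form of~\eqref{eq:main}.

\begin{cor}
{\it For all $r\in\{1,2,\dots,\infty\}$, all $\bard\ge C$, and all sufficiently large $k$,
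\[
c\,\bard^{-(2-2^{1-r})}(\log\bard)^{-4}\le\frac{n_r(k,\bard)}k-R(D)\le C\,\bard^{-(2-2^{1-r})}(\log\bard)^{8}.
\]}
\end{cor}

The theorems also give the number of rounds needed for difficulty $\eps^{-1/2}\Lambda^{O(1)}$. Theorem~\ref{thm:ach} reaches this difficulty in $\lceil\log\Lambda\rceil$ rounds. Since $\beta_r-1/2\ge2^{-r-1}$, Theorem~\ref{thm:conv} shows that $\log\Lambda-\log\log\Lambda-O(1)$ rounds are necessary.

The exponents have a simple explanation. Let $U$ be a good quantization of a long block of $X$. A worker who sees a window of only $\ell$ input symbols cannot in general compute $U$ on that window. For a suitable quantizer, however, a hint of about $\sqrt\ell$ bits makes this possible. The hint must come from harder queries in an earlier round. It is a function of $U$, so it is part of what the decoder has to learn in any case. A round of degree $\ell_t$ that produces hints for windows of length $\ell_{t+1}$ contributes about $\ell_t/\sqrt{\ell_{t+1}}$ to the difficulty. Setting each contribution equal to $\bard$, with $\ell_{r+1}=1$, gives $\ell_1=\bard^{\,2-2^{1-r}}$. The redundancy is that of a block quantizer of length $\ell_1$.

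In this design a fraction of about $\ell^{-1/2}$ of the queries have degree above a window length $\ell$. Our last theorem shows that such a tail is unavoidable.

\begin{thm}\label{thm:tail}
{\it Consider an $\eps$-efficient design of query difficulty at most $\bard$, with any number of rounds.
\begin{enumerate}
\item For every $\ell\ge1$,
\begin{equation}\label{eq:tail}
\sum_{d>\ell}\Omega_d\ge\frac{c}{\sqrt{\ell\Lambda}}-C\bard\,\eps\Lambda .
\end{equation}
\item There is $d\ge c/\eps$ with $\Omega_d>0$.
\end{enumerate}}
\end{thm}

When $\bard\le C\eps^{-1/2}\Lambda^4$, the first term of~\eqref{eq:tail} dominates for all $\ell\le c/(\eps\Lambda^{11})$. Up to logarithmic factors, the degree distribution must then have at least the tail of $\Omega_d\propto d^{-3/2}$, $d\le1/\eps$. The Soliton distribution used for exact recovery in~\cite{CLH} has $\sum_{d>\ell}\Omega_d\le1/\ell$ for integer $\ell$. Taking $\ell$ to be a large multiple of $\Lambda$ in~\eqref{eq:tail} shows that it forces $\bard\ge c/(\eps\Lambda^2)$, so with Soliton degrees interaction cannot improve the exponent.

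\section{Proof of Theorems~\ref{thm:conv} and~\ref{thm:tail}}\label{sec:conv}

Fix an $\eps$-efficient design of difficulty at most $\bard$. We measure how uncertain the answers become when a few input symbols are erased. For $\eta\in(0,1]$, let $T\subseteq[k]$ contain each index independently with probability $1-\eta$, independently of $(X,\omega)$. For a finite-valued function $A$ of $(X,\omega)$, define
\[
\Phi_\eta(A)=\frac{H(A\,|\,\omega,T,X_T)}{\eta k}.
\]

\begin{lem}\label{lem:mono}
{\it $\Phi_\eta(A)$ is non-increasing in $\eta$, and
\[
\frac1kH(A|\omega)=\Phi_1(A)\le\Phi_\eta(A)\le\frac1k\sum_{i=1}^kH(A\,|\,\omega,X_{-i}).
\]}
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:mono}.
\end{IEEEproof}

In particular $\Phi_\eta(Y)\ge R$, by~\eqref{eq:post}. The next two lemmas show that queries of small degree cannot account for this uncertainty.

\begin{lem}\label{lem:frozen}
{\it Let $\ell\ge1$, and let $A$ be the list of answers to the first-round queries of degree at most $\ell$. Then $\Phi_\eta(A)\le C\ell\eps$ for every $\eta$. If all queries have degree at most $\ell$, the same bound holds for $A=Y$.}
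\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:mono}.
\end{IEEEproof}

Let $X'$ agree with $X$ on $T$ and consist of fresh independent $P$-distributed symbols outside $T$. Write $O=(\omega,T,X')$. The fresh symbols are independent of $(X,\omega,T)$, so $H(A|O)=\eta k\,\Phi_\eta(A)$.

\begin{lem}\label{lem:predict}
{\it Let $0<\theta\le1$ and $\eta^2\ell\Lambda\le1$. There is a random variable $\Gamma$ with
\begin{equation}\label{eq:advice}
H(\Gamma|O)\le\theta\eta k+C\theta^{-2}\bard\,\eps\Lambda\,k
\end{equation}
such that, whenever $|S_j|\le\ell$, the answer $Y_j$ is determined by $(O,\Gamma)$ and the query $(j,S_j,f_j)$.}
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:predict}.
\end{IEEEproof}

The lemma allows as many as $\eta\ell=\sqrt{\ell/\Lambda}$ of the inputs of a query to be erased on average. This square root is the source of the exponents.

\subsection{Any number of rounds}

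Apply Lemma~\ref{lem:predict} with $\eta=(\ell\Lambda)^{-1/2}$ and $\theta=\min\{R,1\}/2$. Query $j$ is determined by $\omega$ and $Y_1,\dots,Y_{j-1}$. Hence
\[
H(Y_j\,|\,Y_1,\dots,Y_{j-1},O,\Gamma)\le\Pr(|S_j|>\ell).
\]
By the chain rule,
\[
\eta kR\le H(Y|O)\le H(\Gamma|O)+\sum_j\Pr(|S_j|>\ell)\le\frac{\eta kR}2+C\bard\,\eps\Lambda k+n\sum_{d>\ell}\Omega_d.
\]
Since $n\le(R+1)k$, this proves~\eqref{eq:tail}. If all degrees are at most $\ell$, Lemma~\ref{lem:frozen} gives $R\le\Phi_1(Y)\le C\ell\eps$. This completes the proof of Theorem~\ref{thm:tail}.

By Markov's inequality, the left side of~\eqref{eq:tail} is at most $\bard/\ell$. Take $\ell=C'\bard^{2}\Lambda$, with the constant $C'$ so large that $\bard/\ell$ is at most half of the first term on the right. Then $\bard\,\eps\Lambda\ge c/(\bard\Lambda)$, which is~\eqref{eq:convinf}.

\subsection{A given number of rounds}

We remove the rounds one at a time, starting with the last. Set
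\[
\theta=\frac{\min\{R,1\}}{4r},\qquad K=\frac{(R+1)\bard}{\theta},\qquad
\eta_t=(K\Lambda)^{-1+2^{t-r}},\qquad \ell_t=\frac K{\eta_t}\qquad(1\le t\le r).
\]
Then $\eta_1\le\dots\le\eta_r=1$, and $\eta_{t-1}^2\ell_t\Lambda=1$ for $t\ge2$. Let $Z_t$ be the list of all answers in rounds $1,\dots,t$, with $Z_0$ empty. Let $A_t$ consist of $Z_{t-1}$ and the answers to the round-$t$ queries of degree at most $\ell_t$.

The answers in $Z_t$ that are missing from $A_t$ occupy positions determined by $(\omega,Z_{t-1})$. Their expected number is at most $n\bard/\ell_t\le\theta\eta_tk$. Thus $H(Z_t|A_t,\omega)\le\theta\eta_tk$, and
\begin{equation}\label{eq:step1}
\Phi_{\eta_t}(Z_t)\le\Phi_{\eta_t}(A_t)+\theta\qquad(1\le t\le r).
\end{equation}

Put $\delta=C\theta^{-2}\bard\,\eps\Lambda/\eta_1$, with $C$ large enough for~\eqref{eq:step2} and~\eqref{eq:step3} below. For $t\ge2$, apply Lemma~\ref{lem:predict} with $\eta=\eta_{t-1}$ and $\ell=\ell_t$. All queries of round $t$ are determined by $(\omega,Z_{t-1})$, so $A_t$ is a function of $(Z_{t-1},O,\Gamma)$. Hence $H(A_t|O)\le H(Z_{t-1}|O)+H(\Gamma|O)$. Together with Lemma~\ref{lem:mono} and $\eta_{t-1}\ge\eta_1$, this gives
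\begin{equation}\label{eq:step2}
\Phi_{\eta_t}(A_t)\le\Phi_{\eta_{t-1}}(A_t)\le\Phi_{\eta_{t-1}}(Z_{t-1})+\theta+\delta\qquad(2\le t\le r).
\end{equation}
For the first round, Lemma~\ref{lem:frozen} gives
\begin{equation}\label{eq:step3}
\Phi_{\eta_1}(A_1)\le CK\eps/\eta_1\le\delta .
\end{equation}
Chaining \eqref{eq:step1}--\eqref{eq:step3}, we obtain
\[
R\le\Phi_1(Z_r)\le2r\theta+r\delta\le R/2+r\delta .
\]
Therefore $\eps\ge c\,\eta_1/(r^3\bard\Lambda)$. Since $K\le Cr^3\bard$, the definition of $\eta_1$ yields
\[
\eps\ge c\,(r^3\bard\Lambda)^{-(2-2^{1-r})},
\]
which is~\eqref{eq:convr}. The last claim of Theorem~\ref{thm:conv} follows from~\eqref{eq:convr} when $r<\log\Lambda$, and from~\eqref{eq:convinf} and~\eqref{eq:sat} otherwise.

\section{Proof of Theorem~\ref{thm:ach}}\label{sec:ach}

By~\eqref{eq:sat}, we may assume that $r\le\lceil\log\Lambda\rceil$. Let $s=(C_0\Lambda/\eps)^{\beta_r}$, where the constant $C_0\ge1$ is chosen at the end. In this section and in Appendix~\ref{app:quant}, $\ell_t$ denotes the least power of two that is at least $s^{2-2^{t-r}}$, for $1\le t\le r+1$. Put $N=\ell_1$. Then $\ell_{r+1}=1$, each $\ell_{t+1}$ divides $\ell_t$, and
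\begin{equation}\label{eq:lengths}
\frac{C_0\Lambda}\eps\le N<\frac{2C_0\Lambda}\eps,\qquad
\ell_t\ge\sqrt{N/2},\qquad \frac{\ell_t}{\sqrt{\ell_{t+1}}}\le2s\qquad(1\le t\le r).
\end{equation}
For small $\eps_0$, the length $N$ is large and $r\le\sqrt{\log N}$. The constants that appear before the choice of $C_0$ do not depend on it.

\subsection{A protocol for one block}

Consider a block $X\sim P^N$. The \emph{nodes of level $t$} are the $N/\ell_t$ consecutive intervals of length $\ell_t$ in $[N]$. The children of a node are the nodes of the next level that it contains. Nodes of different levels are regarded as distinct even if their intervals coincide.

\begin{lem}\label{lem:quant}
{\it There is a random variable $\zeta$, independent of $X$, that determines a quantizer $g:\cX^N\to\cU^N$ and, for each node $b$ of level $2\le t\le r$, a hint function $\psi_b$ on $\cU^b$ and a local decoder $g_b$. The hints at level $t$ have a fixed length of at most $C\sqrt{\ell_t\log N}$ bits. With $U=g(X)$, the following hold.
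\begin{enumerate}
\item $H(U|\zeta)\le NR+C\log N$.
\item $\frac1N\sum_i\E\rho(X_i,U_i)\le D-N^{-1}+CN^{-2}$.
\item With probability at least $1-CN^{-2}$, we have $g_b(X_b,\psi_b(U_b))=U_b$ for all these nodes.
\end{enumerate}}
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:quant}.
\end{IEEEproof}

For a node $b$ of level $r+1$, let $\psi_b$ be a fixed injective encoding of $\cU$ in $\lceil\log|\cU|\rceil$ bits. We define messages $M_1,\dots,M_r$, where $M_t$ contains one hint for each node of level $t+1$.
\begin{itemize}
\item The message $M_1$ lists $\psi_b(U_b)$ for the nodes $b$ of level 2.
\item For $t\ge2$ and each node $b$ of level $t$, apply $g_b$ to $X_b$ and the hint for $b$ in $M_{t-1}$, obtaining $\tilde U\in\cU^b$. The message $M_t$ lists $\psi_{b'}(\tilde U_{b'})$ for the children $b'$ of every such $b$.
\end{itemize}
Given $\zeta$ and $M_{t-1}$, each bit of $M_t$ is a function of at most $\ell_t$ input symbols. By~\eqref{eq:lengths}, the length $a_t$ of $M_t$ satisfies
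\begin{equation}\label{eq:raw}
a_t\le CN,\qquad a_t\ell_t\le CNs\sqrt{\log N}.
\end{equation}
On the event in part 3 of Lemma~\ref{lem:quant}, induction on $t$ shows that every listed hint equals $\psi_b(U_b)$. All messages then equal fixed functions of $(U,\zeta)$, and $M_r$ encodes $U$. Put $H_t=H(M_t|M_1,\dots,M_{t-1},\zeta)$. Fano's inequality gives
\begin{equation}\label{eq:entropy}
\sum_{t=1}^rH_t\le H(U|\zeta)+1+CN^{-2}\sum_ta_t\le NR+C\log N .
\end{equation}

\subsection{Fountain rounds across blocks}

The messages have the right total entropy, but they are longer than that entropy. We compress them by asking for sparse parities of message bits from many blocks. Let $w=12\ln^2(2N)$.

\begin{lem}\label{lem:hash}
{\it Fix $N$, and let $a\le N^2$ and $B\le m\le N^2B$. Let $v\in\{0,1\}^{aB}$ and $\cL\subseteq\{0,1\}^{aB}$, with $|\cL|\le2^{m-2B}$. Draw $m$ independent parity checks, each containing each coordinate independently with probability $w/m$. With probability $1-o(1)$ as $B\to\infty$, uniformly in $v$ and $\cL$, every element of $\cL$ that has the same parities as $v$ differs from $v$ in fewer than $BN^{-3}$ coordinates.}
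\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:hash}.
\end{IEEEproof}

Split the inputs into $B=\lfloor k/N\rfloor$ blocks and ignore the remainder. Block $i$ uses an independent copy $\zeta^i$ of $\zeta$, and its messages are denoted by $M^i_t$. At the start of round $t$ the designer holds estimates $\hat M^i_{<t}$ of the earlier messages. Call a block \emph{spoiled} if one of its estimates is wrong.

Let $v_t\in\{0,1\}^{a_tB}$ list the round-$t$ messages of all blocks, computed with $\hat M^i_{t-1}$ in place of $M^i_{t-1}$. Each coordinate of $v_t$ is a function of at most $\ell_t$ input symbols, and the designer knows this function. On an unspoiled block, $v_t$ agrees with $M_t^i$. Round $t$ collects
\[
n_t=\lceil B(H_t+5)\rceil
\]
answers. Each query asks for the parity of a random set of coordinates of $v_t$, chosen as in Lemma~\ref{lem:hash} with $m=n_t$. This is a Fountain round.

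To describe the decoding, let $p_t$ be the conditional law of $M_t$ given $(M_{<t},\zeta)$, defined as an arbitrary law for impossible histories. Let $\cL_t$ be the set of all $(z^1,\dots,z^B)\in\{0,1\}^{a_tB}$ for which some $J\subseteq[B]$ with $|J|\le BN^{-2}$ satisfies
\[
\sum_{i\notin J}\log\frac1{p_t(z^i\,|\,\hat M^i_{<t},\zeta^i)}\le B(H_t+1).
\]
There are at most $2^B$ choices of $J$. For each, there are at most $2^{a_tBN^{-2}}\le2^B$ choices on $J$ and at most $2^{B(H_t+1)}$ choices outside $J$. Hence $|\cL_t|\le2^{n_t-2B}$. The designer takes as $(\hat M_t^i)_i$ an element of $\cL_t$ consistent with the answers, or an arbitrary string if there is none.

By the law of large numbers, with probability $1-o(1)$ as $k\to\infty$,
\[
\sum_{i=1}^B\log\frac1{p_t(M_t^i\,|\,M^i_{<t},\zeta^i)}\le B(H_t+1)\qquad\text{for all }t\le r.
\]
On this event, $v_t\in\cL_t$ as long as at most $BN^{-2}$ blocks are spoiled, because $J$ can be the set of spoiled blocks. Apply Lemma~\ref{lem:hash} conditionally on $X$, the $\zeta^i$ and the earlier rounds. It shows that, with probability $1-o(1)$, round $t$ spoils fewer than $BN^{-3}$ further blocks. By induction, with probability $1-o(1)$ at most $rBN^{-3}\le BN^{-2}$ blocks are ever spoiled.

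The decoder reads $\hat X$ from the estimates $\hat M^i_r$, filling in invalid or missing symbols arbitrarily. By parts 2 and 3 of Lemma~\ref{lem:quant}, its distortion is at most $D-N^{-1}+CN^{-2}+o(1)\le D$.

By~\eqref{eq:entropy}, for large $k$ the number of answers satisfies $n/k\le R+C_1(\log N)/N$, where $C_1\ge1$ is a constant. Choose $C_0=2C_1$. For small $\eps_0$ we have $\log N\le2\Lambda$, and therefore $n\le k(R+\eps)$. The design is $\eps$-efficient.

Finally, each coordinate of $v_t$ occurs in $w$ queries on average. By~\eqref{eq:raw},
\[
\E\sum_j|S_j|\le wB\sum_ta_t\ell_t\le Ck\,w\,r\,s\sqrt{\log N}\le Ck\,\eps^{-\beta_r}\Lambda^4 .
\]
Since $n\ge kR$ by Proposition~\ref{prop:post}, the difficulty is at most $C\eps^{-\beta_r}\Lambda^4$.

\section{Conclusions}\label{sec:con}

We determined, up to logarithmic factors in the redundancy, the trade-off between sample complexity and query difficulty for partial recovery with any number of rounds. With $r$ rounds the redundancy is $\bard^{-(2-2^{1-r})}$, and it is attained by designs that tolerate skipped queries. The gain over block quantization comes from a small number of hard queries whose answers make the remaining queries easy.

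Several questions remain. Our bounds do not identify the correct power of $\log\bard$. Our notion of difficulty counts only the variables involved in a query, and the quantizer and decoders we use rely on exhaustive search. It is open whether the same exponents can be reached with queries that are easy to compute. We also assumed that all answers are correct. With wrong answers the trade-off must change in some cases: for uniform bits and answers flipped with probability $D$, asking for each bit once already meets Shannon's limit at difficulty one. It would be interesting to find the trade-off away from this matched point.

\appendices

\section{Proof of Lemmas~\ref{lem:mono} and~\ref{lem:frozen}}\label{app:mono}

\emph{Lemma~\ref{lem:mono}.} The function $G(\eta)=H(A|\omega,T,X_T)$ is a polynomial in $\eta$ with $G(0)=0$. Write $T_i=T\setminus\{i\}$. Differentiating with respect to the erasure probability of each coordinate, and using the independence of the inputs, gives
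\[
G'(\eta)=\sum_iI(A;X_i\,|\,\omega,T_i,X_{T_i})=\sum_i\big[H(X_i)-H(X_i\,|\,A,\omega,T_i,X_{T_i})\big].
\]
Increasing $\eta$ removes conditioning, so $G'$ is non-increasing and $G$ is concave. Hence $G(\eta)/\eta$ is non-increasing. It lies between $G(1)=H(A|\omega)$ and $G'(0)=\sum_iH(A|\omega,X_{-i})$.

\medskip
\emph{Shearer's inequality.} We use the following form~\cite{MT}. If $\pi$ is a product law, $\nu$ is any law on the same space, and each index lies in at most $L$ of the sets $I_1,I_2,\dots$, then
\begin{equation}\label{eq:shearer}
\sum_j\KL(\nu_{I_j}\|\pi_{I_j})\le L\,\KL(\nu\|\pi).
\end{equation}
To see this, expand each term on the left by the chain rule. By convexity, the summand for index $i$ is at most the $i$-th summand in the chain rule for $\KL(\nu\|\pi)$.

\medskip
\emph{Lemma~\ref{lem:frozen}.} Let $\mathcal F_i$ be the event, determined by $(\omega,X_{-i})$, that $A$ is not constant as a function of $X_i$. Then $H(A|\omega,X_{-i})\le\Pr(\mathcal F_i)\log|\cX|$. By Lemma~\ref{lem:mono}, it suffices to show that $\sum_i\Pr(\mathcal F_i)\le C\ell\eps k$.

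On $\mathcal F_i$ there are a symbol $x\in\cX$ and a query $j$ of the actual run, with $|S_j|\le\ell$, such that replacing $X_i$ by $x$ changes the value of $f_j$. When $A=Y$, take the first query whose answer changes under a replacement that changes $Y$.

Draw $T$ with erasure probability $1/(2\ell)$, and let $\nu_i$ be the conditional law of $X_i$ given $(\omega,Y,T_i,X_{T_i})$. Given $(X,\omega)$ in $\mathcal F_i$, we have $S_j\setminus\{i\}\subseteq T_i$ with probability at least $1/2$. In that case $\nu_i(x)=0$, and so $\KL(\nu_i\|\pi_i)\ge-\log(1-q)\ge q$.

Now apply the chain rule to $\KL(\mu\|\pi)$ with the coordinates in $T$ first. Then apply~\eqref{eq:shearer} to the single coordinates outside $T$. Since the event $i\notin T$ is independent of $(X,\omega,T_i)$, \eqref{eq:post} gives
\[
\eps k\ge\E\sum_{i\notin T}\KL(\nu_i\|\pi_i)=\frac1{2\ell}\sum_i\E\,\KL(\nu_i\|\pi_i)\ge\frac q{4\ell}\sum_i\Pr(\mathcal F_i).
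\]

\section{Proof of Lemma~\ref{lem:predict}}\label{app:predict}

Let $L=(R+1)(2+\log|\cX|)^2\,\bard/\theta^2$. Let $V$ be the set of indices that belong to more than $L$ of the sets $S_1,\dots,S_n$. It is determined by $(\omega,Y)$, and $\E|V|\le n\bard/L$.

Put $\Gamma_i=X_i$ if $i\in V$, and $\Gamma_i=*$ otherwise. Let $X''$ agree with $X$ on $V$ and with $X'$ elsewhere. Let $E_j$ be the indicator of the event that $|S_j|\le\ell$ and $f_j(X''_{S_j})\ne Y_j$. Define
\[
\Gamma=\big((\Gamma_i)_{i\notin T},\,E_1,\dots,E_n\big).
\]
The vector $X''$ is determined by $(O,\Gamma)$, and $Y_j=f_j(X''_{S_j})\oplus E_j$ whenever $|S_j|\le\ell$. It remains to prove~\eqref{eq:advice}.

\begin{enumerate}
\item \emph{The heavily queried symbols.} Let $p_i=\Pr(i\in V)$. Since $h(p)\le2\sqrt p$, we have $H(\Gamma_i)\le(2+\log|\cX|)\sqrt{p_i}$. The $\Gamma_i$ are independent of $T$. By the Cauchy--Schwarz inequality and $n\le(R+1)k$,
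\begin{equation}\label{eq:heavy}
H\big((\Gamma_i)_{i\notin T}\,\big|\,T\big)\le\eta\sum_iH(\Gamma_i)\le\eta k\,(2+\log|\cX|)\sqrt{\E|V|/k}\le\theta\eta k .
\end{equation}

\item \emph{The error probability of one query.} Condition on $(\omega,Y,X_V)$, and fix $j$ with $|S_j|\le\ell$. Put $I_j=S_j\setminus V$. Let $\nu$ be the conditional law of $X_{I_j}$, let $\gamma=\pi_{I_j}$, and let $\kappa_j=\KL(\nu\|\gamma)$. Let $\nu'$ and $\gamma'$ be obtained from $\nu$ and $\gamma$ by redrawing each coordinate from $P$ independently with probability $\eta$.

Let $\cA$ be the set of values on $I_j$ which, together with $X_{S_j\cap V}$, make $f_j$ differ from $Y_j$. Then $\nu(\cA)=0$, and the conditional probability of $E_j=1$ is $\nu'(\cA)$.

The Hellinger distance $\|\sqrt\nu-\sqrt\gamma\|_2$ is at most $\sqrt{\kappa_j}$. It does not increase when both laws pass through the same channel, and it bounds the difference between the square roots of the probabilities of any event. Therefore
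\begin{equation}\label{eq:hell}
\gamma(\cA)\le\kappa_j,\qquad \nu'(\cA)\le2\gamma'(\cA)+2\kappa_j .
\end{equation}

The likelihood ratio $\gamma'/\gamma$ equals $\prod_{i\in I_j}(1+\eta\xi_i)$, where $\xi_i=P(x_i)/\pi_i(x_i)-1$. Under $\gamma$ the $\xi_i$ are independent, have mean zero, and lie in an interval of length $1/q$. By $1+x\le e^x$ and Hoeffding's lemma,
\[
\big(\E_\gamma(\gamma'/\gamma)^\Lambda\big)^{1/\Lambda}\le\exp\left(\frac{\Lambda\eta^2\ell}{8q^2}\right)\le C .
\]
H\"older's inequality gives $\gamma'(\cA)\le C\gamma(\cA)^{1-1/\Lambda}$. Since $\eps^{-1/\Lambda}=2$, we have $x^{1-1/\Lambda}\le2\max\{x,\eps\}$ for $x\in[0,1]$. With~\eqref{eq:hell}, this shows that
\begin{equation}\label{eq:onequery}
\nu'(\cA)\le C(\kappa_j+\eps).
\end{equation}

\item \emph{The sum over the queries.} Each index lies in at most $L$ of the sets $I_j$. Apply~\eqref{eq:shearer} to the conditional law of $X_{[k]\setminus V}$ given $(\omega,Y,X_V)$, and average. By the chain rule and~\eqref{eq:post},
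\[
\E\sum_{j:|S_j|\le\ell}\kappa_j\le L\,\E\,\KL(\mu\|\pi)\le L\eps k.
\]
Thus~\eqref{eq:onequery} gives $\sum_j\Pr(E_j=1)\le CL\eps k$. For every $p\in[0,1]$,
\[
h(p)\le p\log\frac1\eps+(1-p)\log\frac1{1-\eps}\le p\Lambda+2\eps .
\]
Hence $\sum_jH(E_j)\le CL\eps\Lambda k$. Adding~\eqref{eq:heavy} proves~\eqref{eq:advice}.
\end{enumerate}

\section{Proof of Lemma~\ref{lem:quant}}\label{app:quant}

We use the strong functional representation lemma~\cite[Thm.~1]{LE}. For finite-valued $(X,U)$, it provides a random variable $\xi$ independent of $X$ and a function $g$ such that $(X,g(X,\xi))$ has the law of $(X,U)$ and
\begin{equation}\label{eq:sfrl}
H(g(X,\xi)\,|\,\xi)\le I(X;U)+\log(I(X;U)+1)+4 .
\end{equation}

Let $W$ be a test channel attaining $R(D-1/N)$. By convexity, $R(D-1/N)\le R+C/N$. In the \emph{ideal model}, the pairs $(X_i,U_i)$, $i\in[N]$, are i.i.d.\ with law $P(x)W(u|x)$. We write $W(u_b|x_b)$ for the product channel and put
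\[
H_0=H(U_1|X_1),\qquad \tau=N^{-4},\qquad \sigma_t=C_2\sqrt{\ell_t\log N}.
\]
The variable $-\log W(U_1|X_1)$ is nonnegative and exceeds $x$ with probability at most $|\cU|2^{-x}$. Bernstein's inequality therefore applies with constants independent of $W$. Since $\ell_t\ge\sqrt{N/2}$, we can choose the constant $C_2$ so that, for large $N$ and each node $b$ of level $t\le r$,
\begin{equation}\label{eq:typ}
\Pr\big(|\log W(U_b|X_b)+\ell_tH_0|>\sigma_t\big)\le\tau,\qquad 2^{-\sigma_t/2}\le\tau .
\end{equation}
Below, ``node'' means a node of level $2,\dots,r$. There are at most $r\sqrt{2N}\le N$ of them.

\begin{enumerate}
\item \emph{Nested hash values that are almost independent of $X$.} Put $m_{r+1}=0$ and
\[
m_t=\max\{0,\lfloor\ell_tH_0-2\sigma_t\rfloor\},\qquad e_t=m_t-\frac{\ell_t}{\ell_{t+1}}m_{t+1}\qquad(2\le t\le r).
\]
We have $e_t\ge0$, because $\ell_t/\ell_{t+1}$ is an integer and $\sigma_t\le(\ell_t/\ell_{t+1})\sigma_{t+1}$. For each node $b$ of level $t$, independently draw a uniformly random function $\phi_b:\cU^b\to\{0,1\}^{e_t}$, and set $F_b=\phi_b(U_b)$. Let $F_{\le b}$ list the hash values of $b$ and its descendants. It has $m_t$ bits. Write $\phi$ and $F$ for the full collections.

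We claim that the law of $(\phi,X,F)$ is within total variation distance $2N^{-3}$ of the law in which $F$ is uniform and independent of $(\phi,X)$.

Consider a node $b$ with $m_t>0$. Fix $X_b=x$ and all hash functions other than $\phi_b$. Call $u\in\cU^b$ typical if $W(u|x)\le2^{-\ell_tH_0+\sigma_t}$. Let $p(y,z)$ be the $W(\cdot|x)$-mass of the typical $u$ whose hash values at the proper descendants of $b$ are $y$ and for which $\phi_b(u)=z$. Its mean $\bar p(y)$ over $\phi_b$ does not depend on $z$, and
\[
\sum_{y,z}\mathrm{Var}_{\phi_b}\,p(y,z)\le\sum_{u\text{ typical}}W(u|x)^2\le2^{-\ell_tH_0+\sigma_t}.
\]
There are $2^{m_t}$ pairs $(y,z)$. As in the leftover hash lemma~\cite{ILL}, the Cauchy--Schwarz inequality gives
\[
\E_{\phi_b}\sum_{y,z}|p(y,z)-\bar p(y)|\le2^{(m_t-\ell_tH_0+\sigma_t)/2}\le2^{-\sigma_t/2}\le\tau .
\]
The atypical $u$ have average mass at most $\tau$, by~\eqref{eq:typ}. So replacing $F_b$ by a fresh uniform string changes the law of $(\phi,X_b,F_{\le b})$ by at most $2\tau$. This is trivially true when $m_t=0$.

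Order the nodes from level $r$ to level 2. A node that precedes $b$ is either a descendant of $b$ or disjoint from $b$, and the pairs $(X_i,U_i)$ outside $b$ are independent of those inside. The bound $2\tau$ therefore also holds for the joint law of $\phi$, $X$, $F_b$ and all preceding hash values. Summing over the nodes proves the claim.

\item \emph{Local decoders.} For a node $b$ of level $t$, the conditional probability of the true $U_b$ given $(\phi,X_b,F_{\le b})$ is
\[
\frac{W(U_b|X_b)}{\Pr(F_{\le b}\,|\,\phi,X_b)}.
\]
The numerator is at least $2^{-\ell_tH_0-\sigma_t}$, except with probability $\tau$. On the event that the denominator exceeds $2^{1-m_t}$, the ideal law is more than twice the law with uniform $F$. By the claim, this event has probability at most $4N^{-3}$.

Since $\ell_tH_0-m_t\le2\sigma_t+1$, outside these two events $U_b$ lies in the list of sequences whose conditional probability is at least $2^{-3\sigma_t-2}$. This list is determined by $(\phi,X_b,F_{\le b})$ and has at most $2^{3\sigma_t+2}$ elements.

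Let $\psi_b:\cU^b\to\{0,1\}^{\lceil4\sigma_t\rceil}$ be uniformly random and independent of everything else. Let $g_b$ output the first element of the list that has the given hint, or a fixed sequence if there is none. Some wrong element has the hint $\psi_b(U_b)$ with probability at most $2^{2-\sigma_t}\le\tau$. By a union bound, in the ideal model all local decoders are correct with probability at least $1-CN^{-2}$.

\item \emph{Making the hash values independent of $X$.} In the \emph{real model}, draw $F$ uniformly and independently of $(\phi,X)$. Then draw $U$ from its ideal conditional law given $(\phi,X,F)$, taking a fixed value where that law is undefined. The functions $\psi=(\psi_b)$ remain independent of everything else. The laws of $(\phi,\psi,X,F,U)$ in the two models are within distance $2N^{-3}$. Hence parts 2 and 3 of the lemma hold in the real model.

In the ideal model $F$ is a function of $(\phi,U)$, so
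\[
H(X|U,F,\phi)=H(X,U,F|\phi)-H(U,F|\phi)=NH(X_1|U_1).
\]
The triple $(X,U,F)$ takes at most $2^{CN}$ values. By coupling and Fano's inequality, two laws on such a set at total variation distance $x$ have entropies within $1+CNx$ of each other. The law of $\phi$ is the same in both models, so each of the two entropies above changes by at most $C$. In the real model $X$ is independent of $(\phi,F)$, and thus
\[
I(X;U\,|\,\phi,F)\le NH(X_1)-NH(X_1|U_1)+C\le NR+C,
\]
where $H(X_1|U_1)$ refers to the ideal model.

\item \emph{Making the quantizer deterministic.} For each of the finitely many values of $(\phi,F)$, apply~\eqref{eq:sfrl} to the conditional law of $(X,U)$ in the real model. Let $\xi$ be the collection of the resulting auxiliary variables, drawn independently, and set $\zeta=(\phi,\psi,F,\xi)$. Then $\zeta$ is independent of $X$, the sequence $U$ is a function $g(X)$ determined by $\zeta$, and $(\phi,\psi,X,F,U)$ has the law of the real model. Averaging~\eqref{eq:sfrl} and using the concavity of the logarithm gives $H(U|\zeta)\le NR+C\log N$, which is part 1.
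\end{enumerate}

\section{Proof of Lemma~\ref{lem:hash}}\label{app:hash}

Let $B\ge2w$. Suppose that $v'$ is at Hamming distance $u$ from $v$, and put $x=uw/m$. The probability that $v'$ has the same parities as $v$ is
\begin{equation}\label{eq:surv}
\left(\frac{1+(1-2w/m)^u}2\right)^m\le\left(\frac{1+e^{-2x}}2\right)^m .
\end{equation}
\begin{enumerate}
\item If $x\ge\ln(2N)$, then \eqref{eq:surv} is at most $2^{-m}e^{m/(4N^2)}\le2^{-m+B}$. The sum over such $v'\in\cL$ is at most $2^{-B}$.

\item Suppose that $x<\ln(2N)$ and $u\ge BN^{-3}$. The function $\ln((1+e^{-2x})/2)$ is convex and decreasing, vanishes at $0$, and is less than $-1/2$ at $1$. It is therefore at most $-\min\{x,1\}/2\le-x/(2\ln(2N))$. So~\eqref{eq:surv} is at most
\[
\exp\left(-\frac{uw}{2\ln(2N)}\right)=(2N)^{-6u}.
\]
There are at most $(eaB/u)^u\le(eN^5)^u$ vectors at distance $u$ from $v$. The sum over this case is at most $\sum_{u\ge BN^{-3}}2^{-u}$.
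\end{enumerate}
Both sums tend to zero as $B\to\infty$, uniformly in $v$ and $\cL$.

\end{document}
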